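# Soft Fixed Points of Density Evolution and a Hidden Branch of the EBP GEXIT Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over the binary erasure channel (BEC), density evolution for LDPC ensembles is usually identified with a scalar recursion. We ask whether this recursion accounts for all fixed points, and show that it does not. For bounded-degree ensembles without nodes of degree one, every linearly unstable root of the recursion in $(0,1)$ is accompanied by a *soft* fixed point, which is not an erasure density. Moreover, such a root is never a limit of fixed points of non-erasure channels.

For regular ensembles of sufficiently large degree and nonnegative rate bounded away from one, we determine all fixed points on every binary memoryless symmetric channel whose entropy is bounded away from zero. There are four on erasure channels and three on all others. The EXIT value of the soft fixed point of the BEC exceeds the classical unstable value by a factor tending to $\log_2e$. For the same ensembles over the Gaussian channel, the nontrivial fixed points form, apart from one isolated point, a single Lipschitz arc which is parameterized by entropy and obeys the area theorem. This parameterization fails under Rayleigh fading.

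**Index Terms.** Belief propagation, density evolution, EBP GEXIT curve, area theorem, erasure channel.

## I. Introduction

Méasson, Montanari, Richardson and Urbanke [1] associated to an LDPC ensemble and a family of binary memoryless symmetric (BMS) channels the extended belief propagation (EBP) GEXIT curve. It is traced out by the fixed points of density evolution, stable or not, and it is the input to the Maxwell construction. They gave a condition under which a fixed point of prescribed entropy exists. They expected this fixed point to be unique and to vary smoothly with its entropy [1, Secs. VIII and XII].

The model for this picture is the BEC [2], whose fixed points are taken to be the roots of
$$x=F_\epsilon(x)\triangleq\epsilon\lambda(1-\rho(1-x)).$$
But this equation only lists the fixed points which are themselves erasure densities. *Is every fixed point over the BEC of this kind?* The decoder never produces other densities, so the question has had little reason to arise. However, the decoder does not reach the unstable branch either. On a general channel that branch is defined only by the fixed-point equation, and it matters which solutions this equation has.

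### A. Overview of Results

Call a density *soft* if it is not an erasure density. For all but finitely many $\epsilon$, the BEC has a soft fixed point exactly when the recursion has a linearly unstable root in $(0,1)$. Along each unstable branch runs a connected set of soft fixed points (Theorem 2). The classical unstable branch itself cannot be approached by fixed points of soft channels (Theorem 1).

For regular ensembles with both degrees at least three, the soft set leaves the classical curve at the BP threshold. Hence fixed points are not determined by their entropy. Soft fixed points also give new points in the EXIT plane (Theorem 3).

For regular ensembles of large degree and bounded degree ratio we can say much more. Theorem 4 lists all fixed points on all channels of entropy at least a given constant. It shows that the soft branch is the limit of the corresponding branches of nearby channels. Theorem 5 describes the entire EBP GEXIT curve of the Gaussian channel. Theorem 6 shows that parameterization by entropy also fails for some non-erasure families.

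The closest earlier results are the following. Uniqueness and continuity on part of the stable branch were proved in [1, Sec. IX] and by Kudekar, Richardson and Urbanke [4]. Rathi and Urbanke [5] obtained connected sets of fixed points for the scalar recursion and for quantized decoders, and left BP on general channels open. We know of no earlier uniqueness result for the unstable branch on general channels.

In statistical physics, simulations of the planar random-bond Ising model indicate that the percolation fixed point is unstable toward the Nishimori fixed point [6], [7]. Theorems 1 and 2 are rigorous counterparts for density evolution. The principle that a repelling fixed point in infinite dimension forces a second one is Browder's [8]. We use the potential of Kumar, Young, Macris and Pfister [9], and Lemma 3 is a rigorous instance of the Gaussian approximation of [10].

### B. Paper Outline

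Section II fixes notation. Section III constructs soft fixed points and Section IV studies the area under them. Section V classifies fixed points for large degrees. Section VI treats Gaussian and fading channels, and Section VII concludes. Two short computations are deferred to the Appendix.

## II. Review and Notations

We follow [1] and [3]. The degree distributions $\lambda,\rho$ are polynomials with $\lambda(0)=\rho(0)=0$. We assume that neither is linear. A root $x\in(0,1)$ of $F_\epsilon(x)=x$ is *unstable* if $F_\epsilon'(x)>1$.

A symmetric $L$-density $\mathsf a$ is determined by the law of $D=|\tanh(L/2)|\in[0,1]$. These laws form a convex set $\mathcal X$, compact in the weak topology. The erasure densities are $\mathsf e_x=x\Delta_0+(1-x)\Delta_\infty$, for which $D\in\{0,1\}$.

Given independent inputs $D=u$ and $D=v$, the check-node convolution $\boxtimes$ outputs $uv$. The variable-node convolution $\star$ outputs $|u\pm v|/(1\pm uv)$ with probability $(1\pm uv)/2$. Both operations are continuous. Density evolution is the map
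$$T_{\mathsf c}(\mathsf a)=\mathsf c\star\lambda(\rho(\mathsf a)),$$
and $(\mathsf c,\mathsf f)$ is a *fixed-point pair* if $T_{\mathsf c}(\mathsf f)=\mathsf f$. It is *nontrivial* if $\mathsf f\ne\Delta_\infty$.

Besides the entropy $H$ we use the linear functionals
$$m_k=\mathbb E D^{2k},\qquad M=\mathbb E(1-D^2),\qquad P=\mathbb E(1-D),\qquad B=\mathbb E\sqrt{1-D^2}.$$
They satisfy $P\le M\le H\le B\le\sqrt M$ and
$$M(\mathsf a)M(\mathsf b)\le M(\mathsf a\star\mathsf b)\le M(\mathsf a).$$
The functionals $m_k$ and $1-P$ are multiplicative under $\boxtimes$, and $B$ is multiplicative under $\star$. Further,
$$P(\mathsf a\star\mathsf b)\ge P(\mathsf a)P(\mathsf b),\qquad 1-B(\mathsf a\boxtimes\mathsf b)\ge(1-B(\mathsf a))(1-B(\mathsf b)).$$
These two inequalities hold pointwise in $(u,v)$, and strictly on $(0,1)^2$. They give the standard bounds
$$P(T_{\mathsf c}\mathsf a)\ge F_{P(\mathsf c)}(P(\mathsf a)),\qquad B(T_{\mathsf c}\mathsf a)\le F_{B(\mathsf c)}(B(\mathsf a)),\tag{1}$$
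which are strict if $\mathsf a$ is soft and $\mathsf c\neq\Delta_\infty$.

Let $\gamma_k=1/(2k(2k-1)\ln2)$, so that $\sum_{k\ge1}\gamma_k=1$. The duality rule and the moment expansion of entropy [9, Props. 4 and 7] give
$$H(\mathsf a\star\mathsf b)=\sum_k\gamma_k(1-m_k(\mathsf a))(1-m_k(\mathsf b)).\tag{2}$$
For $\omega\ge0$, the transform
$$\hat{\mathsf a}(\omega)=\mathbb E\,e^{-(1+i\omega)L/2}=\mathbb E\big[\sqrt{1-D^2}\cos(\omega\operatorname{artanh}D)\big]$$
is multiplicative under $\star$, and $|\hat{\mathsf a}|\le\hat{\mathsf a}(0)=B(\mathsf a)$. As shown in the Appendix,
$$M(\mathsf a)=\int_0^\infty\frac{\hat{\mathsf a}(\omega)\,d\omega}{\cosh(\pi\omega/2)},\qquad H(\mathsf a)=\int_0^\infty\hat{\mathsf a}\,d\mu,\tag{3}$$
where $d\mu=d\omega/\big((1+\omega^2)\cosh(\pi\omega/2)\ln2\big)$. For a difference $\delta$ of two densities, evaluating $H(\delta\star\delta)$ by (2) and by (3) yields
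$$\|\delta\|^2\triangleq\sum_k\gamma_km_k(\delta)^2=\int\hat\delta^{\,2}d\mu .$$
This Hilbert norm metrizes $\mathcal X$. We also write $\|\cdot\|$ for the norm of $L^2(\mu)$.

For an $(l,r)$-regular ensemble we always assume $l,r\ge3$ and put $n=l-1$, $q=r-1$. Given $\mathsf a,\mathsf a'$, let $\mathsf b=\rho(\mathsf a)$, $\mathsf b'=\rho(\mathsf a')$, $\delta=\mathsf a-\mathsf a'$ and $\beta=\mathsf b-\mathsf b'$. Then $m_k(\beta)=d_km_k(\delta)$, and $T_{\mathsf c}\mathsf a-T_{\mathsf c}\mathsf a'$ has transform $V\hat\beta$, where
$$d_k=\sum_{i=0}^{q-1}m_k(\mathsf a)^im_k(\mathsf a')^{q-1-i},\qquad V=\hat{\mathsf c}\sum_{i=0}^{n-1}\hat{\mathsf b}^{\,i}(\hat{\mathsf b}')^{n-1-i}.$$
Since $q\ge d_1\ge d_2\ge\cdots$ and $|V|\le n$,
$$\|T_{\mathsf c}\mathsf a-T_{\mathsf c}\mathsf a'\|\le nd_1\|\delta\|.\tag{4}$$
Separating the first moment from the others (see the Appendix) gives
$$\hat\beta=\tfrac12d_1M(\delta)(1+\omega^2)+R,\qquad\|R\|\le d_2\|\delta\|.\tag{5}$$

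Finally, we recall classical properties of the fixed point index [11], [12]. A *continuum* is a compact connected set.

**Fact 1 (Index and Continuation).** Let $T_t:\mathcal X\to\mathcal X$, $t\in[t_0,t_1]$, be jointly continuous.

(a) The index is additive over disjoint open sets, and a nonzero index implies a fixed point. It equals one on every nonempty open convex subset of $\mathcal X$ whose closure is mapped into it, including $\mathcal X$ itself.

(b) Suppose an open subset of $[t_0,t_1]\times\mathcal X$ has no fixed point on its boundary and has nonzero index at $t_0$. Then it contains a continuum of fixed points joining $t_0$ to $t_1$.

(c) An isolated fixed point of $T_{t_0}$ with nonzero index lies on a continuum of fixed points which either reaches $t_1$ or contains another fixed point of $T_{t_0}$.

## III. Soft Fixed Points of the Erasure Channel

Define the *softness* $S$ and an auxiliary functional $K$ by
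$$S(\mathsf a)=\mathbb E[D^2(1-D^2)],\qquad K(\mathsf a)=\mathbb E\,\frac{1-D^2}{(1+2D^2)^3}.$$
Then $S(\mathsf a)>0$ exactly when $\mathsf a$ is soft. Also $K(\mathsf e_x)=x$, $K\ge M/27$ and $K\ge1-7m_1$.

**Lemma 1 (Product Rule for Softness).**
$$S(\mathsf a\boxtimes\mathsf b)\ge m_2(\mathsf b)S(\mathsf a)+m_2(\mathsf a)S(\mathsf b),$$
$$S(\mathsf a\star\mathsf b)\ge K(\mathsf b)S(\mathsf a)+K(\mathsf a)S(\mathsf b).$$

*Proof.* Since $S=m_1-m_2$, the first left side equals $m_1(\mathsf b)S(\mathsf a)+m_2(\mathsf a)S(\mathsf b)$.

For the second claim fix inputs $u,v$. Both sides vanish if $u=v\in\{0,1\}$. Otherwise the softness of the output is
$$(1-u^2)(1-v^2)\sum_\pm\frac{(u\pm v)^2}{2(1\pm uv)^3}.$$
Under the weights $(u\pm v)^2/(2u^2+2v^2)$, the mean of $\pm uv$ is $2u^2v^2/(u^2+v^2)\le2\min(u^2,v^2)$. By Jensen's inequality the sum is at least $u^2/(1+2v^2)^3+v^2/(1+2u^2)^3$. Now average over $u,v$. ∎

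**Theorem 1 (The Classical Unstable Branch Is Isolated).** Let $x$ be an unstable root for $\mathrm{BEC}(\epsilon)$. Then $(\mathsf e_\epsilon,\mathsf e_x)$ has a neighborhood in $\mathcal X^2$ in which every fixed-point pair consists of two erasure densities.

*Proof.* Applying Lemma 1 to each convolution in $T_{\mathsf c}$ gives
$$S(T_{\mathsf c}\mathsf a)\ge\alpha(\mathsf c,\mathsf a)S(\mathsf a)+K(\lambda(\rho(\mathsf a)))\,S(\mathsf c),$$
with $\alpha$ continuous. At erasure densities the coefficients in Lemma 1 are the partial derivatives of $1-(1-x)(1-y)$ and of $xy$. By the chain rule, $\alpha(\mathsf e_\epsilon,\mathsf e_x)=F_\epsilon'(x)>1$. The coefficient of $S(\mathsf c)$ is positive there. Both strict inequalities persist nearby, and for a fixed-point pair they force $S(\mathsf f)=S(\mathsf c)=0$. ∎

**Theorem 2 (Soft Fixed Points).**

(i) If $\mathsf f$ is a soft fixed point for $\mathrm{BEC}(\epsilon)$, then $F_\epsilon(x)-x$ is negative at $P(\mathsf f)$ and positive at $B(\mathsf f)$.

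(ii) Let $x_{\rm u}(\epsilon)$ be an unstable root which is continuous on an interval $I\subseteq(0,1]$, possibly a single point. There is a continuum of fixed-point pairs $(\mathsf e_\epsilon,\mathsf f)$ on which $\epsilon$ ranges over the closure of $I$. Whenever $\epsilon\in I$, the density $\mathsf f$ is soft and $P(\mathsf f)\le x_{\rm u}(\epsilon)\le B(\mathsf f)$.

(iii) For all but finitely many $\epsilon$, a soft fixed point exists if and only if an unstable root does.

*Proof.* Part (i) is the strict form of (1).

For (ii), first let $I$ be compact. Choose $\eta>0$ such that, for all $\epsilon\in I$, we have $F_\epsilon'>1$ on $[x_{\rm u}-\eta,x_{\rm u}+\eta]\subset(0,1)$. Fix a soft density $\mathsf c_*$ and use the channels $(1-t)\mathsf e_\epsilon+t\mathsf c_*$ with small $t>0$.

The open convex sets $\{B<x_{\rm u}-\eta\}$ and $\{P>x_{\rm u}+\eta\}$ have disjoint closures. By (1), each closure is mapped into the respective set. Hence the index on
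$$\{B>x_{\rm u}-\eta,\ P<x_{\rm u}+\eta\}$$
is $1-1-1=-1$. Fact 1(b) provides a continuum of fixed points in this region covering $I$.

Let $t\to0$ along a sequence for which these continua converge in the Hausdorff metric. The limit is a continuum of fixed-point pairs of the BEC which covers $I$ and satisfies $B\ge x_{\rm u}-\eta$, $P\le x_{\rm u}+\eta$. An erasure density in it would have to be $\mathsf e_{x_{\rm u}}$. Theorem 1 excludes this, because the approximating channels are soft. Part (i) now gives $P<x_{\rm u}<B$.

For general $I$, take a Hausdorff limit along compact subintervals exhausting $I$. The inequalities $P\le x_{\rm u}\le B$ persist, and Theorem 1 again excludes erasure densities over $I$.

For (iii), part (i) gives a root in $(0,1)$ with $F_\epsilon'\ge1$. Equality can hold only when $\epsilon$ is a critical value of the nonconstant rational function $\epsilon(x)=x/\lambda(1-\rho(1-x))$. The converse is (ii). ∎

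**Example 1 (Regular Ensembles).** Here
$$\frac{x\epsilon'(x)}{\epsilon(x)}=1-\frac{nq}{\sum_{i=0}^{q-1}(1-x)^{-i}}$$
increases strictly from $1-n$ to $1$. So $\epsilon(x)$ has a unique minimum $\epsilon^{\rm BP}<1$, attained at a point $x^{\rm BP}$. For $\epsilon>\epsilon^{\rm BP}$ the roots are $0<x_{\rm u}<x_{\rm s}$, and only $x_{\rm u}$ is unstable.

By Theorem 2, soft fixed points exist exactly when $\epsilon>\epsilon^{\rm BP}$. For the $(3,6)$ ensemble this means $\epsilon>0.4294\ldots$. Over $\epsilon^{\rm BP}$, the continuum of Theorem 2 satisfies $P\le x^{\rm BP}\le B$ and has no soft member, so it reduces to $\mathsf e_{x^{\rm BP}}$. Nearby it contains soft fixed points of entropy close to $x^{\rm BP}$. Each such entropy is also that of an erasure fixed point. Thus uniqueness at fixed entropy fails for every one of these ensembles.

## IV. The Area Under the Soft Branch

Consider a regular ensemble. Its potential [9] is
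$$U_{\mathsf c}(\mathsf a)=lH(\rho(\mathsf a))-(l-l/r)H(\mathsf a^{\boxtimes r})-H(\mathsf c\star\rho(\mathsf a)^{\star l}).$$
By (2), the derivative in a direction $\delta$ of total mass zero is
$$dU_{\mathsf c}(\mathsf a)[\delta]=lq\sum_k\gamma_k\,m_k(\mathsf a)^{q-1}m_k(\mathsf a-T_{\mathsf c}\mathsf a)\,m_k(\delta).\tag{6}$$
Let $G(\mathsf a)=H(\rho(\mathsf a)^{\star l})\in[0,1]$ be the EXIT value. Over the BEC it is also the GEXIT value, and the potential takes the form $U_\epsilon=U_0-\epsilon G$.

For $\epsilon\in(\epsilon^{\rm BP},1)$, let $W(\epsilon)$ be the infimum, over paths in $\mathcal X$ from $\Delta_\infty$ to $\mathsf e_{x_{\rm s}}$, of the maximum of $U_\epsilon$ on the path. Put $W(\epsilon^{\rm BP})=U_{\epsilon^{\rm BP}}(\mathsf e_{x^{\rm BP}})$.

Let $g_-(\epsilon)$ and $g_+(\epsilon)$ be the least and the largest EXIT value of a soft fixed point. By Theorems 1 and 2(i), the soft fixed points form a relatively closed set over $(\epsilon^{\rm BP},1)$. So $g_\pm$ are attained and semicontinuous.

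**Theorem 3 (Barrier and Area).** For $\epsilon\in(\epsilon^{\rm BP},1)$, the barrier $W(\epsilon)$ is the potential of a soft fixed point, and $W(\epsilon)<U_\epsilon(\mathsf e_{x_{\rm u}})$. Furthermore,
$$\int_{\epsilon^{\rm BP}}^\epsilon g_-\le W(\epsilon^{\rm BP})-W(\epsilon)\le\int_{\epsilon^{\rm BP}}^\epsilon g_+,\qquad \int_{\epsilon^{\rm BP}}^\epsilon G(\mathsf e_{x_{\rm u}})<\int_{\epsilon^{\rm BP}}^\epsilon g_+ .$$

*Discussion:* The soft fixed points therefore do not merely retrace the classical curve in the EXIT plane. The proof uses the mountain pass argument [13] and Struwe's idea of differentiating the minimax level [14].

*Proof.* Let $\Phi$ be the time-one map of the flow $\dot{\mathsf a}=T\mathsf a-\mathsf a$, where $T=T_{\mathsf e_\epsilon}$. By (4), Picard iteration applies to
$$\mathsf a_t=e^{-t}\mathsf a+\int_0^te^{t'-t}\,T\mathsf a_{t'}\,dt'.$$
It shows that $\Phi$ is continuous and preserves every closed convex $T$-invariant set. By (6), $U_\epsilon(\Phi\mathsf a)<U_\epsilon(\mathsf a)$ unless $\mathsf a$ is a fixed point. (The weights in (6) vanish only at $\Delta_0$, which the flow leaves at once.)

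*Lower bound.* Take $0<x_1<x_{\rm u}<x_2<x_{\rm s}$. The compact convex sets $\{B\le x_1\}$ and $\{P\ge x_2\}$ are invariant. By Theorem 2(i), their only fixed points are $\Delta_\infty$ and $\mathsf e_{x_{\rm s}}$. These are therefore the unique minimizers of $U_\epsilon$ on the two sets. Every path crosses the compact sets $\{B=x_1\}$ and $\{P=x_2\}$, so
$$W(\epsilon)>\max\{U_\epsilon(\Delta_\infty),U_\epsilon(\mathsf e_{x_{\rm s}})\}.\tag{7}$$

*Upper bound.* For $\delta$ of mass zero, $\mathsf e_x\boxtimes\delta=(1-x)\delta$ and $\mathsf e_y\star\delta=y\delta$. So the derivative of $T$ at $\mathsf e_{x_{\rm u}}$ is $F_\epsilon'(x_{\rm u})$ times the identity. By (6), the Hessian of $U_\epsilon$ there is
$$lq(1-x_{\rm u})^{q-1}\big(1-F_\epsilon'(x_{\rm u})\big)\|\delta\|^2,$$
which is negative definite. On the triangle with vertices $\Delta_0,\Delta_\infty,\mathsf c_*$, the polynomial $U_\epsilon$ thus has a strict local maximum at $\mathsf e_{x_{\rm u}}$. By (6), this point is also the unique maximizer on the segment from $\Delta_\infty$ to $\mathsf e_{x_{\rm s}}$. A small detour into the triangle gives $W(\epsilon)<U_\epsilon(\mathsf e_{x_{\rm u}})$.

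*A fixed point at level $W$.* Suppose a closed set $\mathcal Z$ contains no fixed point of potential $W$. Then, for small $t>0$,
$$\mathsf a\in\mathcal Z,\quad U_\epsilon(\mathsf a)\le W+t\quad\Longrightarrow\quad U_\epsilon(\Phi\mathsf a)<W.\tag{8}$$
Indeed, a limit of counterexamples would satisfy $U_\epsilon(\mathsf a)\le W\le U_\epsilon(\Phi\mathsf a)$. If (8) held for $\mathcal Z=\mathcal X$, then $\Phi$ would push a nearly optimal path below $W$. So some fixed point has potential $W$. By the two bounds, every such fixed point is soft.

*The derivative.* By (7), the endpoint $\mathsf e_{x_{\rm s}}$ may be held fixed under small changes of $\epsilon$ without changing $W$. Hence $W$ is locally Lipschitz.

Suppose that $-W'(\epsilon)>g>g_+(\epsilon)$ at a point of differentiability. For small $t>0$, some path then satisfies $U_{\epsilon+t}<W(\epsilon)-tg$, that is,
$$U_\epsilon<W(\epsilon)+t(G-g).$$
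Its points with $G\le g$ lie below $W(\epsilon)$. By (8) with $\mathcal Z=\{G\ge g\}$, the map $\Phi$ pushes the other points below $W(\epsilon)$ as well. This is a contradiction, so $-W'\le g_+$ almost everywhere. Using $\epsilon-t$ in the same way gives $-W'\ge g_-$.

The two bounds make $W$ continuous at $\epsilon^{\rm BP}$, so we may integrate. The last claim follows from the upper bound and $\frac d{d\epsilon}U_\epsilon(\mathsf e_{x_{\rm u}})=-G(\mathsf e_{x_{\rm u}})$. ∎

## V. All Fixed Points for Large Degrees

From now on $C\ge1$ is fixed and $l\le r\le Cl$. Asymptotic notation refers to $l\to\infty$. It is uniform in $r$ and in the channels and fixed points under consideration.

**Theorem 4 (Classification).** Fix $h_0\in(0,1)$. For all sufficiently large $l$ and every BMS channel $\mathsf c$ with $H(\mathsf c)\ge h_0$, the fixed points of $T_{\mathsf c}$ are exactly

- the trivial fixed point $\Delta_\infty$;
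- the BP fixed point, reached from $\Delta_0$;
- one further soft density $\mathsf f^*(\mathsf c)$, which is continuous in $\mathsf c$;
- the density $\mathsf e_{x_{\rm u}(\epsilon)}$, in case $\mathsf c=\mathsf e_\epsilon$.

They satisfy
$$H(\mathsf f^*(\mathsf c))\sim\frac{\log_2l}{r},\quad G(\mathsf f^*(\mathsf c))\sim\frac{\log_2l}{rB(\mathsf c)},\qquad x_{\rm u}\sim\frac{\ln l}{r},\quad G(\mathsf e_{x_{\rm u}})\sim\frac{\ln l}{r\epsilon}.$$

*Discussion:* Let soft channels converge to $\mathrm{BEC}(\epsilon)$. Their third fixed points converge to $\mathsf f^*(\mathsf e_\epsilon)$, whose EXIT value is asymptotically about 44% above the classical unstable branch.

For a nontrivial fixed point $\mathsf f$, write $\mathsf b=\rho(\mathsf f)$ and
$$\tau=n\,m_1(\mathsf b)=n(1-M(\mathsf f))^q.$$
The key step is to exclude fixed points which are only slightly soft.

**Lemma 2 (Dichotomy).** There is an absolute constant $\kappa\in(0,1)$ such that, for large $l$, every nontrivial fixed-point pair satisfies
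$$q^{-2}\le B(\mathsf f)\le B(\mathsf c)e^{-\tau/2},\qquad\tau\le4\ln q,\qquad M(\mathsf f)\ge\tfrac12M(\mathsf c)e^{-\tau}.$$
If $\tau\ge1$, then $M(\mathsf f)\sim\ln n/q$, and either $\mathsf c,\mathsf f$ are both erasure densities or
$$m_2(\mathsf b)\le n^{-\kappa}m_1(\mathsf b).\tag{9}$$

*Proof.* By (1), $0<B(\mathsf f)\le(qB(\mathsf f))^n$, so $B(\mathsf f)\ge q^{-2}$. The other three bounds follow from $B(\mathsf b)\le\sqrt{1-\tau/n}$ and $M(\mathsf f)\ge M(\mathsf c)(1-\tau/n)^n$. For $1\le\tau\le4\ln q$, the definition of $\tau$ gives $M(\mathsf f)\sim\ln n/q$.

Let $\tau\ge1$, $\theta=S(\mathsf b)/m_1(\mathsf b)$ and $j=\lfloor n/\tau\rfloor$. Then $jS(\mathsf b)\ge\theta/2$. For $i\le j$ we have $K(\mathsf b^{\star i})\ge(1-\tau/n)^i/27\ge1/108$. By Lemma 1,
$$S(\mathsf b^{\star(i+1)})\ge(1-7\tau/n)\,S(\mathsf b^{\star i})+S(\mathsf b)/108 .$$
Therefore $S(\mathsf b^{\star j})\ge e^{-8}\theta/216$. Using Lemma 1 once more,
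$$S(\mathsf f)\ge K(\mathsf c\star\mathsf b^{\star(n-j)})\,S(\mathsf b^{\star j})\ge\frac{M(\mathsf f)}{27}S(\mathsf b^{\star j})\ge\frac{2\kappa\theta\ln n}{q}$$
for a suitable absolute $\kappa$. At the check nodes this gives
$$1-\theta=\Big(\frac{m_2(\mathsf f)}{m_1(\mathsf f)}\Big)^q\le e^{-qS(\mathsf f)}\le n^{-2\kappa\theta}.$$
Since $1-\theta\ge e^{-2\theta}$ on $[0,\frac12]$, for large $n$ either $\theta=0$ or $\theta>\frac12$. In the second case the last display gives (9). In the first case $S(\mathsf f)=0$, and $S(\mathsf f)\ge K(\mathsf b^{\star n})S(\mathsf c)$ forces $S(\mathsf c)=0$. ∎

Put $\Omega=\ln^2n$.

**Lemma 3 (Gaussian Shape).** Suppose $\tau\le4\ln q$ and $n\,m_2(\mathsf b)\le n^{-\kappa'}$ for a fixed $\kappa'\in(0,1)$. Uniformly in $\omega\le\Omega$ and $0\le i\le n+1$,
$$|1-\hat{\mathsf b}(\omega)|\le n^{-1+o(1)},\qquad\hat{\mathsf b}(\omega)^i\sim e^{-(1+\omega^2)i\tau/(2n)}.$$

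*Proof.* Uniformly in $D\in[0,1]$ and $\omega\ge0$,
$$\sqrt{1-D^2}\cos(\omega\operatorname{artanh}D)=1-\tfrac12(1+\omega^2)D^2+O\big((1+\omega^4)D^4\big).$$
This is Taylor's formula for $D\le\frac12$ and is trivial otherwise. Take expectations and logarithms. The error in $i\ln\hat{\mathsf b}$ is $O\big(\Omega^4(n^{-\kappa'}+\tau^2/n)\big)=o(1)$. ∎

We use Lemma 3 together with the following estimate. Let $B(\mathsf c)\ge h_0$ and $\frac14\ln n\le t\le5\ln q$. Suppose $|\phi|\le1$ everywhere and $\phi(\omega)\sim e^{-(1+\omega^2)t/2}$ uniformly on $[0,\Omega]$. Then, for $j\in\{-1,0,1\}$,
$$\int_0^\infty\frac{\hat{\mathsf c}(\omega)\phi(\omega)(1+\omega^2)^j}{\cosh(\pi\omega/2)}\,d\omega\sim B(\mathsf c)\,e^{-t/2}\sqrt{\frac\pi{2t}}.\tag{10}$$
Indeed, the range $\omega>\Omega$ contributes less than any power of $1/n$. On $[0,\Omega]$ Laplace's method applies uniformly, since $|\hat{\mathsf c}|\le B(\mathsf c)$ and $|\hat{\mathsf c}(\omega)-B(\mathsf c)|\le\omega$.

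*Proof of Theorem 4.* Note that $B(\mathsf c)\ge h_0$ and $M(\mathsf c)\ge h_0^2$. Put $M_0=h_0^2/6$.

*The BP fixed point.* If $M(\mathsf a)\ge M_0$, then $M(T_{\mathsf c}\mathsf a)\ge h_0^2(1-(1-M_0)^q)^n>M_0$. By (4), $T_{\mathsf c}$ is a contraction on $\{M\ge M_0\}$, with constant $nq(1-M_0)^{q-1}$. This set contains $\Delta_0$, so its only fixed point is the BP fixed point.

If a nontrivial fixed point has $\tau\le\frac12\ln n$, Lemma 2 gives $M(\mathsf f)\ge h_0^2/(2\sqrt n)$. Then $\tau\le ne^{-qM(\mathsf f)}\le1$, and a second application gives $M(\mathsf f)>M_0$. So all remaining nontrivial fixed points have $\tau>\frac12\ln n$. By Lemma 2, each of them either satisfies (9) or is the density $\mathsf e_{x_{\rm u}}$ of an erasure channel.

*Existence.* The closures of $\{B<q^{-2}/2\}$ and $\{M>M_0\}$ are disjoint and are mapped into these sets. By Fact 1(a) there is a fixed point outside both. If $\mathsf c$ is soft, it satisfies (9) and $\tau\ge\frac12\ln n$. These conditions are closed, and soft channels are dense in $\{H\ge h_0\}$. By compactness such a fixed point exists for every $\mathsf c$. It is soft by (9).

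*Asymptotics.* For such a fixed point, Lemma 3, (3) and (10) give
$$M(\mathsf f)\sim B(\mathsf f)\sqrt{\frac\pi{2\tau}},\qquad H(\mathsf f)\sim\frac{M(\mathsf f)}{\ln2},\qquad G(\mathsf f)\sim\frac{H(\mathsf f)}{B(\mathsf c)}.$$
Together with $M(\mathsf f)\sim\ln n/q$, this gives the stated values, and also $B(\mathsf f)\le n^{-1+o(1)}$. For the erasure fixed point, $x_{\rm u}=M(\mathsf e_{x_{\rm u}})\sim\ln n/q$ and $G(\mathsf e_{x_{\rm u}})=(1-\tau/n)x_{\rm u}/\epsilon$.

*Uniqueness.* Let $\mathsf f,\mathsf f'$ be two such soft fixed points for the same channel, and let $\delta=\mathsf f-\mathsf f'$. The estimates above and (9) give
$$\tfrac12\ln n\le d_1=O(\ln n),\qquad d_2\le n^{-\kappa+o(1)},$$
$$|V|\le2n\max\{B(\mathsf f),B(\mathsf f')\}\le n^{o(1)}.$$
By (5),
$$\hat\delta=\tfrac12d_1M(\delta)(1+\omega^2)V+VR,\qquad\|VR\|\le n^{-\kappa+o(1)}\|\delta\|.$$
Taking norms gives $\|\delta\|\le n^{o(1)}|M(\delta)|$. Integrating the same identity as in (3) then gives
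$$|A-1|\,|M(\delta)|\le n^{-\kappa+o(1)}|M(\delta)|,\qquad A=\frac{d_1}2\int_0^\infty\frac{(1+\omega^2)V(\omega)}{\cosh(\pi\omega/2)}\,d\omega .$$
Estimate (10) applies to each of the $n$ terms of $V$, with $t=(i\tau+(n-1-i)\tau')/n\le\max(\tau,\tau')$. Each term therefore contributes at least $(1-o(1))\ln n/q$ to the integral, and $A\to\infty$. Hence $M(\delta)=0$, and so $\delta=0$.

Finally, $\mathsf f^*$ has a compact graph and is therefore continuous. ∎

## VI. Gaussian and Fading Channels

We now follow the fixed points over a whole channel family, including the small entropies at which the curve turns. Let $\mathsf c_s$ be the binary-input Gaussian channel with $s=1/\sigma^2\in[0,\infty)$. Its transform is $\hat{\mathsf c}_s=e^{-s(1+\omega^2)/2}$. Since $\mathsf c_0=\mathsf e_1$, the pair $(\mathsf c_0,\mathsf e_{x_{\rm u}(1)})$ is a fixed-point pair. It is isolated within this family by Theorem 1. Let $\Gamma$ be the set of all other nontrivial fixed-point pairs.

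**Theorem 5 (EBP GEXIT Curve of the Gaussian Channel).** For sufficiently large $l$, at most one fixed-point pair has a given entropy $H(\mathsf f)=x>0$. The set $\Gamma$ is an arc $(\mathsf c_{s(x)},\mathsf f_x)$ with $H(\mathsf f_x)=x\in[x_0,1]$, which joins $(\mathsf c_0,\mathsf f^*(\mathsf c_0))$ to $(\mathsf c_0,\Delta_0)$. Both $s(x)$ and $\mathsf f_x$ are Lipschitz. With $h(x)=H(\mathsf c_{s(x)})$ and $g^{\rm EBP}$ the GEXIT value of [1],
$$\int_x^1g^{\rm EBP}(y)\,dh(y)=1-\frac lr+U_{\mathsf c_{s(x)}}(\mathsf f_x).\tag{11}$$

*Proof.* By Lemma 2, $t\triangleq s+\tau\le4\ln q$ on $\Gamma$, and $\Gamma$ is compact.

*Gaussian shape.* We claim that Lemma 3 applies on all of $\Gamma$, with $\kappa'=\min(\kappa/2,1/400)$. For $\tau\ge1$ this follows from (9). For $\tau\le n^{-1/2}$ it follows from $m_2\le m_1$.

In the remaining range, $(1-o(1))\ln n\le qM(\mathsf f)\le\frac32\ln n$. Thus $M(\mathsf c_s)\le2eM(\mathsf f)\to0$, so $s\to\infty$ and
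$$\frac{S(\mathsf c_s)}{M(\mathsf c_s)}=\frac{\int e^{-z^2/2s}\tanh^2z\operatorname{sech}z\,dz}{\int e^{-z^2/2s}\operatorname{sech}z\,dz}\to\frac12 .$$
Lemma 1 gives $S(\mathsf f)\ge S(\mathsf c_s)/108\ge M(\mathsf f)/324$. Hence $n\,m_2(\mathsf b)\le\tau e^{-qS(\mathsf f)}\le n^{-1/400}$, which proves the claim.

It follows that $\hat{\mathsf f}\sim e^{-(1+\omega^2)t/2}$ on $[0,\Omega]$ and $M(\mathsf f)\sim M(\mathsf c_t)$. In particular, each of $M(\mathsf f)$, $H(\mathsf f)$ and $B(\mathsf f)$ equals $e^{-t/2}$ up to a factor $n^{o(1)}$.

*Lipschitz estimate.* Let $\Psi$ be either $H$ or $M$. Take two points $(\mathsf c_s,\mathsf f)$ and $(\mathsf c_{s'},\mathsf f')$ of $\Gamma$ with $s\le s'$ and $\frac12\le\Psi(\mathsf f)/\Psi(\mathsf f')\le2$. Put $\delta=\mathsf f-\mathsf f'$ and $\bar B=\max\{B(\mathsf f),B(\mathsf f')\}$. Then
$$n\bar Bd_1\le n^{o(1)},\qquad n\bar Bd_2\le n^{-\kappa'+o(1)}.\tag{12}$$
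Indeed, if both values of $M$ exceed $4\ln n/q$, then $d_2\le d_1\le qn^{-3}$. Otherwise $\bar B\le n^{-1+o(1)}$, $d_1=O(\ln n)$ and $d_2=O(n^{-\kappa'})$.

On $[0,\Omega]$ write $\hat\delta=E\,(\ln\hat{\mathsf f}-\ln\hat{\mathsf f}')$, where $E(\omega)$ lies between the positive numbers $\hat{\mathsf f}(\omega)$ and $\hat{\mathsf f}'(\omega)$. Set $E=0$ beyond $\Omega$. Put $\alpha=\frac12(s'-s+nd_1M(\delta))$. By Lemma 3 and (5), on $[0,\Omega]$,
$$\hat\delta=E\big[\alpha(1+\omega^2)+nR+O(n^{o(1)})\hat\beta\big].$$
For $\omega>\Omega$ we use
$$|\hat\delta|\le\tfrac12(s'-s)(1+\omega^2)+2n\bar B|\hat\beta|$$
together with (5). The norm of $1+\omega^2$ on this range is less than any power of $1/n$, whereas $\bar B\ge q^{-2}$. Combining both ranges with (12),
$$\|\hat\delta-\alpha(1+\omega^2)E\|\le n^{-\kappa'/2}\big(\|\delta\|+|\alpha|\bar B\big).$$

Since $0\le E\le\bar B$, this gives $\|\delta\|=O(|\alpha|\bar B)$. The Gaussian shape gives $\int(1+\omega^2)E\,d\mu\ge n^{-o(1)}\bar B$. By (3), $\Psi$ is integration against a function in $L^2(\mu)$ which is at least $\ln2$. Therefore
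$$|\Psi(\delta)|\ge n^{-o(1)}|\alpha|\bar B .$$
So $\|\delta\|+|s-s'|$ is at most $|\Psi(\delta)|$ times a constant depending on the degrees. This extends to all pairs of points, because $\Psi$ is bounded below on $\Gamma$. Thus both $H$ and $M$ are injective on $\Gamma$, with Lipschitz inverses.

*Connectedness.* Apply Theorem 4 with $h_0=H(\mathsf c_1)$. At $s=0$ the fixed point $\Delta_0$ has index one. Its component stays in $\{B\ge q^{-2}\}$, so it cannot reach $s=5\ln q$. It also avoids the isolated erasure pair. By Fact 1(c) it contains $(\mathsf c_0,\mathsf f^*(\mathsf c_0))$, and hence $(\mathsf c_s,\mathsf f^*(\mathsf c_s))$ for all $s\le1$.

On this component $M$ takes every value in $[M(\mathsf f^*(\mathsf c_0)),1]$. A point of $\Gamma$ outside it would have a smaller value of $M$. Its $\tau$ would then exceed the value $\tau_0$ belonging to $\mathsf f^*(\mathsf c_0)$, and
$$\frac{\ln n}q\sim M(\mathsf c_{s+\tau})\le e^{-s/2}M(\mathsf c_{\tau_0})\sim e^{-s/2}\,\frac{\ln n}q .$$
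This forces $s<1$. By Theorem 4 the point is $(\mathsf c_s,\mathsf f^*(\mathsf c_s))$, a contradiction.

So $\Gamma$ is an arc. Near $(\mathsf c_0,\mathsf f^*(\mathsf c_0))$ it is a graph over $s\ge0$, so this point is an endpoint. The isolated pair has entropy $x_{\rm u}(1)<x_0$ by Theorem 4, which completes the proof of uniqueness.

*Area.* If $(\mathsf c,\mathsf f)$ is a fixed-point pair, (4) and (6) give $U_{\mathsf c}(\mathsf f')-U_{\mathsf c}(\mathsf f)=O(\|\mathsf f'-\mathsf f\|^2)$ for fixed degrees. So the potential is Lipschitz along $\Gamma$, and only the change of channel contributes to its derivative. By the definition of the GEXIT value, this derivative is $-g^{\rm EBP}h'(x)$ almost everywhere. Since $U_{\mathsf c_0}(\Delta_0)=l/r-1$, integration gives (11). ∎

For the Gaussian channel $H/M\to\log_2e$ as the noise vanishes. Any smaller limit destroys the parameterization by entropy.

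**Theorem 6 (Failure of Uniqueness).** Let $\{\mathsf c^h\}_{h\in[0,1]}$ be a continuous family with $H(\mathsf c^h)=h$ and $\limsup_{h\to0}h/M(\mathsf c^h)<\log_2e$. Fix $h_0\in(0,1)$. For sufficiently large $l$, each $\mathsf f^*(\mathsf c^h)$ with $h\ge h_0$ has the same entropy as a fixed point of another channel in the family.

*Proof.* Let $x\sim\log_2n/q$ be this entropy. By hypothesis there is a fixed $\eta>0$ such that $M(\mathsf c^{h'})\ge(1+2\eta)\ln n/q$ for $h'\in[x,2x]$. Let $\mathcal K=\{M\ge(1+\eta)\ln n/q\}$.

For $\mathsf a\in\mathcal K$ we have $M(\lambda(\rho(\mathsf a)))\ge1-n^{-\eta}$. Hence $\mathsf a'=T_{\mathsf c^{h'}}\mathsf a$ lies in $\mathcal K$, and $h'/2\le H(\mathsf a')\le h'$ by (2). So the continuous map
$$(h',\mathsf a)\mapsto\big(xh'/H(\mathsf a'),\ \mathsf a'\big)$$
preserves $[x,2x]\times\mathcal K$. Schauder's theorem yields a fixed point of entropy $x$ for a channel of entropy at most $2x<h_0$. ∎

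**Example 2 (Rayleigh Fading).** Let $s$ be exponentially distributed with mean $\bar s$ and known to the receiver. Then $\hat{\mathsf c}=1/(1+\bar s(1+\omega^2)/2)$. By (3), as $\bar s\to\infty$,
$$\frac{H(\mathsf c)}{M(\mathsf c)}\to\log_2e\int\frac{d\mu}{1+\omega^2}<\log_2e .$$
So Theorem 6 applies, although this family contains no erasure channel apart from its two endpoints.

## VII. Conclusion

The scalar recursion describes the BP decoder on the BEC exactly, but it misses fixed points of density evolution whenever it has an unstable root. For regular ensembles of large degree, the missing branch is the one that persists when the channel is perturbed. For these ensembles, the uniqueness at fixed entropy expected in [1] holds on the Gaussian channel and fails on the erasure and Rayleigh fading channels.

Several questions remain. For small degrees we obtain a continuum of soft fixed points, but we do not show that it is a curve or that the soft fixed point is unique. The degrees needed in Sections V and VI are very large, and we have not tried to reduce them. Theorem 5 gives Lipschitz regularity, which suffices for the area theorem but is weaker than the smoothness asked for in [1]. Its analog for the binary symmetric channel is left open.

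## Appendix: Proof of (3) and (5)

Put $z=\operatorname{artanh}D$. The first identity in (3) follows from
$$\operatorname{sech}z=\int_0^\infty\frac{\cos\omega z}{\cosh(\pi\omega/2)}\,d\omega.$$
For the second, write $H(\mathsf a)\ln2=\mathbb E[k(z)\operatorname{sech}z]$, where $k(z)=\cosh z\ln(2\cosh z)-z\sinh z$. This function is bounded and satisfies $k-k''=\operatorname{sech}z$. The same is true of $\ln2\int\cos(\omega z)\,d\mu$, and a bounded solution is unique.

For (5), differentiating the display twice at $z=0$ gives $\|1+\omega^2\|^2=4\gamma_1$. By (3), $\int(1+\omega^2)\hat\beta\,d\mu=2\gamma_1M(\beta)$. Moreover $M(\beta)=-m_1(\beta)=d_1M(\delta)$. Hence $R=\hat\beta-\frac12M(\beta)(1+\omega^2)$ satisfies
$$\|R\|^2=\|\beta\|^2-\gamma_1m_1(\beta)^2=\sum_{k\ge2}\gamma_kd_k^2\,m_k(\delta)^2\le d_2^2\|\delta\|^2 .$$
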